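# Limits of Bounded Component Analysis for the Extraction of Dependent Sources: A Face Condition and Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The volume ratio criterion of Bounded Component Analysis separates $p$ sources, whatever their dependence, if the samples contain all vertices of their bounding box. For complete separation, this assumption has since been weakened to sufficient scattering. We study how far it can be weakened when the criterion has $k<p$ outputs and must succeed for every source covariance. Mixtures are real and noiseless. Put $m=p-k+1$. The symmetrized convex hull of the samples must contain the centers of all faces of the box of codimension $m$. This condition is also sufficient if $k=1$ or $m\ge2\sqrt p$, and for large $m$ it ceases to be sufficient at $p=m^2-m\ln m+O(m)$. In particular, at least $2^m$ samples are needed, and for one output the vertex assumption cannot be weakened at all. The exponential cost extends to other criteria. Every record with fewer than $2^{p-k}$ samples can be extended within its box so that each perfect extractor shares its principal hyper-ellipsoid and bounding hyper-rectangle with an imperfect one. For $k=1$, the entire output distribution can be shared. Finally, for uniformly random vertices, the face condition has a sharp threshold at $\gamma p2^m$ samples, with $\gamma$ an explicit function of $\lim m/p$.

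**Index Terms**—Bounded Component Analysis, Blind Source Extraction, Dependent Sources, Sufficient Scattering, Sample Complexity.

## I. INTRODUCTION

Blind source separation recovers signals from unknown mixtures by relying on some property of the sources. Boundedness is a useful choice, because it can take the place of statistical independence. In many applications only a few sources are wanted, or their number is underestimated. The separator then has fewer outputs than there are sources.

Range based criteria were first developed for independent sources. Pham [2] treated complete separation, and Vrins, Lee and Verleysen [3] treated the extraction of one source. Vrins and Pham [4] showed that the local maxima of a range criterion with any number of outputs are separating. Cruces [5] founded Bounded Component Analysis (BCA) by observing that independence can be replaced with a product structure of the convex support.

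Erdogan [1] gave a deterministic version of BCA. His criterion is the volume of the principal hyper-ellipsoid of the outputs divided by the volume of their bounding hyper-rectangle. With $p$ sources and $p$ outputs, he proved that its global maxima are the perfect separators under the following assumption:

**(A1)** The source samples include all $2^p$ vertices of their bounding box.

The stationary points of this criterion were analyzed in [6]. Tatli and Erdogan [7] replaced (A1) with sufficient scattering, which essentially asks that the convex hull of the samples contain the ellipsoid inscribed in the box; see also Hu and Huang [8]. Dean, Wootters and Goldsmith [9] obtained exact conditions for up to four binary sources.

The results in [7]–[9] concern complete separation, where the source covariance factors out of the criterion. With $k<p$ outputs it does not, and dependence can favor a mixture over every source. The closest results for this case, [4] and [5], assume a product support. We are not aware of an earlier weaker condition that allows arbitrary dependence, or of a lower bound.

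This article provides both. With $m=p-k+1$, the results are as follows.

- *An exact condition.* Success for every source covariance requires a condition on the faces of codimension $m$ (Theorem 1). It is also sufficient for $k=1$ and for $m\ge2\sqrt p$ (Theorem 2). We locate the limit of this equivalence to second order (Theorems 2 and 3) and find the exact scattering radius for every $k<p$ (Corollary 1).
- *Lower bounds for other criteria.* Suppose an assumption is preserved when samples are added inside the box, and it justifies some criterion built from the two objects of [1]. Then it forces at least $2^{p-k}$ samples (Theorem 4). For $k=1$, the same holds for every function of the output distribution (Theorem 5).
- *A sharp record length.* For uniformly random vertices, we determine the threshold for the face condition, including its constant (Theorem 6).

The lower bounds concern criteria that look at only $k$ outputs. Complete separation succeeds on the records constructed in Theorem 4. Separating all sources and discarding some can therefore work where direct extraction cannot.

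Section II gives the setup, and Section III develops the face condition. Section IV treats other criteria, and Section V treats random records. An example and the conclusion follow in Sections VI and VII.

*Notation:* $\mathbf e_j$ is a standard basis vector, $\mathbf 1_T$ is the indicator vector of $T$, and $B_2$ is the Euclidean unit ball. The sum of the $m$ largest magnitudes in $\mathbf g$ is $\|\mathbf g\|_{(m)}$. The principal submatrix of $\mathbf R$ indexed by $I$ is $\mathbf R_I$, and $\mathbf G_{:,I}$ consists of the columns of $\mathbf G$ indexed by $I$.

## II. BOUNDED COMPONENT EXTRACTION SETUP

We use the following model.

- The mixtures are $\mathbf y=\mathbf{Hs}$, where $\mathbf H\in\mathbb R^{q\times p}$ has full column rank.
- The outputs are $\mathbf z=\mathbf{Wy}=\mathbf{Gs}$. Every $\mathbf G\in\mathbb R^{k\times p}$ is attainable. Its rows are $\mathbf g_1^T,\dots,\mathbf g_k^T$.
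- $\mathbf G$ is a *perfect extractor* if its rows are nonzero multiples of distinct standard basis vectors.
- The *record* $S$ is a list of $L$ source samples, with repetitions allowed, that affinely spans $\mathbb R^p$. Its sample covariance is $\mathbf R$. We shift and scale the sources so that its bounding box is $Q=[-1,1]^p$.

Throughout,
$$1\le k<p,\qquad d=p-k,\qquad m=d+1 .$$

The half range of an output,
$$\rho(\mathbf g)=\tfrac12\Big(\max_{\mathbf s\in S}\mathbf g^T\mathbf s-\min_{\mathbf s\in S}\mathbf g^T\mathbf s\Big),$$
is a norm with $\rho(\mathbf e_j)=1$. Up to a constant factor, the volume ratio of [1] for $k$ outputs is
$$J(\mathbf G)=\frac{\sqrt{\det(\mathbf{GRG}^T)}}{\prod_{i=1}^k\rho(\mathbf g_i)}. \tag{1}$$
It is invariant under row scaling, so it attains its maximum. A perfect extractor of the sources in $I$ has $J^2=\det\mathbf R_I$. The norm based variants in [1] only fix the relative scaling of the rows, so our results for $J$ apply to them too.

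A *filling* of $S$ is obtained by appending finitely many points of $\operatorname{conv}(S)$. An *extension* is obtained by appending finitely many points of $Q$.

**Definition:** $S$ is *$k$-reliable* if, for every filling of $S$, all global maxima of (1) are perfect extractors.

Any condition on $\operatorname{conv}(S)$ alone that guarantees extraction must imply reliability. Assumption (A1) is a condition on $\operatorname{conv}(S)$. So is *sufficient scattering* [7], which requires that $\operatorname{conv}(S)\supseteq B_2$ and that the polar of $\operatorname{conv}(S)$ meet the unit sphere only at the points $\pm\mathbf e_j$. The next lemma shows that reliability means success for every covariance.

**Lemma 1:** For every positive definite $\mathbf R_0$, some filling of $S$ has the same mean as $S$ and a covariance proportional to $\mathbf R_0$.

*Proof:* The sample mean $\mathbf x_0$ is interior to $\operatorname{conv}(S)$. For large $c$, we can write $c\mathbf R_0-L\mathbf R=\sum_i\mathbf v_i\mathbf v_i^T$. Append $n$ copies of each point $\mathbf x_0\pm\mathbf v_i/\sqrt{2n}$. These points lie in $\operatorname{conv}(S)$ for large $n$. The mean is unchanged, and $\sum(\mathbf s-\mathbf x_0)(\mathbf s-\mathbf x_0)^T$ becomes $c\mathbf R_0$. ∎

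This gives a test for failure. Suppose that a positive semidefinite $\mathbf R_0$ and a matrix $\mathbf G$ with all $\rho(\mathbf g_i)=1$ satisfy
$$\det(\mathbf G\mathbf R_0\mathbf G^T)>\max_{|I|=k}\det(\mathbf R_0)_I . \tag{2}$$
The inequality persists for $\mathbf R_0+\epsilon\mathbf I$ with small $\epsilon>0$. Hence $S$ has a filling on which no perfect extractor is a global maximum.

## III. GEOMETRIC CONDITION FOR EXTRACTION

### A. Geometric Objects

We need two objects in the source domain.

- **Symmetrized hull:** $D=\tfrac12(\operatorname{conv}(S)-\operatorname{conv}(S))$. Its support function is $\rho$.
- **Face centers:** the vectors $\boldsymbol\sigma\in\{0,\pm1\}^p$ whose support $T$ has size $m$. Such a vector is the center of the face $Q_{\boldsymbol\sigma}=\{\mathbf x\in Q:\mathbf x_T=\boldsymbol\sigma_T\}$, which has $k-1$ free coordinates.

**Condition $(\mathrm F_m)$:** $D$ contains every face center.

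In terms of support functions, $(\mathrm F_m)$ says that
$$\rho(\mathbf g)\ge\|\mathbf g\|_{(m)}\quad\text{for all }\mathbf g. \tag{3}$$

The condition can also be read directly from the samples. If $\boldsymbol\sigma=(\mathbf a-\mathbf b)/2$ with $\mathbf a,\mathbf b\in Q$, then $\mathbf a\in Q_{\boldsymbol\sigma}$, $\mathbf b\in Q_{-\boldsymbol\sigma}$, and their free coordinates agree. Project the samples on these two faces onto the free coordinates. Then $\boldsymbol\sigma\in D$ exactly when the two projected sets have intersecting convex hulls.

In particular, $(\mathrm F_p)$ is (A1), and $(\mathrm F_m)$ forces $L\ge2^m$.

### B. Necessity

**Theorem 1:** Every $k$-reliable record satisfies $(\mathrm F_m)$.

*Proof:* If (3) fails, there are a vector $\mathbf w$ and a face center $\boldsymbol\sigma$, with support $T$, such that $\rho(\mathbf w)=1<\boldsymbol\sigma^T\mathbf w$. Let $\mathbf V$ have the rows $\boldsymbol\sigma^T$ and $\mathbf e_j^T$, $j\notin T$. Let $\mathbf G$ have the same rows, with $\mathbf w$ in place of $\boldsymbol\sigma$.

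Every $k\times k$ minor of $\mathbf V$ is $0$ or $\pm1$, whereas $\det(\mathbf{GV}^T)=\boldsymbol\sigma^T\mathbf w>1$. Thus (2) holds for $\mathbf R_0=\mathbf V^T\mathbf V$. ∎

### C. Sufficiency

The converse must control all rows at once. We split each row into a sparse part and a small part.

**Lemma 2:** Suppose that the unit ball of $\rho$ lies in $\operatorname{conv}(\{\pm\mathbf e_j\}_j\cup Y)$ for some $Y\subset\mathbb R^p$. Suppose also that
$$\|\mathbf y_U\|_2^{2r}\binom{r+d}{r}\le1 \tag{4}$$
for all $\mathbf y\in Y$, all $1\le r\le k$ and all index sets $U$ of size $r+d$. Then $S$ is $k$-reliable.

*Proof:* Fix a positive definite $\mathbf R$ and put $\Delta=\max_{|I|=k}\det\mathbf R_I$. By the Cauchy–Binet formula,
$$\det(\mathbf{GRG}^T)=\|\mathbf g_1\wedge\dots\wedge\mathbf g_k\|_{\mathbf R}^2,$$
where $\|\cdot\|_{\mathbf R}$ is the Euclidean norm induced by $\mathbf R$ on the $k$th exterior power. The basis element $\mathbf e_I$ has squared norm $\det\mathbf R_I\le\Delta$.

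First suppose that $r\ge1$ rows of $\mathbf G$ lie in $Y$ and the others are signed basis vectors. We claim that
$$\det(\mathbf{GRG}^T)<\Delta. \tag{5}$$
We may assume that the basis vectors have distinct indices, forming a set $A$. Its complement $U$ has size $n=r+d>r$. Let $\mathbf Y$ consist of the other $r$ rows, restricted to $U$. Let $\boldsymbol\Sigma$ be the Schur complement of $\mathbf R_A$ in $\mathbf R$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Then
$$\det(\mathbf{GRG}^T)=\det\mathbf R_A\,\det(\mathbf Y\boldsymbol\Sigma\mathbf Y^T)\le\det\mathbf R_A\,\det(\mathbf{YY}^T)\,\lambda_1\cdots\lambda_r .$$
Hadamard's inequality and (4) give $\det(\mathbf{YY}^T)\le\binom nr^{-1}$.

The $r$th elementary symmetric function of the eigenvalues is the sum of the principal minors of order $r$. It strictly exceeds $\lambda_1\cdots\lambda_r$ because $n>r$. Hence
$$\det\mathbf R_A\,\lambda_1\cdots\lambda_r<\sum_{I\subset U,\,|I|=r}\det\mathbf R_A\det\boldsymbol\Sigma_I=\sum_{I\subset U,\,|I|=r}\det\mathbf R_{A\cup I}\le\binom nr\Delta .$$
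This proves (5).

Now let $\mathbf G$ be a global maximum, scaled so that all $\rho(\mathbf g_i)=1$. Its wedge product has norm at least $\sqrt\Delta$. Write each row as a convex combination of signed basis vectors and points of $Y$, and expand the wedge product. By (5), no point of $Y$ can have positive weight. Therefore $\|\mathbf g_i\|_1\le1$ for all $i$, and $\sum_I|\det\mathbf G_{:,I}|\le1$. It follows that
$$\sqrt\Delta\le\Big\|\sum_I\det(\mathbf G_{:,I})\,\mathbf e_I\Big\|_{\mathbf R}\le\sum_I|\det\mathbf G_{:,I}|\,\|\mathbf e_I\|_{\mathbf R}\le\sqrt\Delta .$$
The $\mathbf e_I$ are linearly independent. Equality therefore forces a single nonzero minor, of magnitude one. For this minor,
$$1=|\det\mathbf G_{:,I}|\le\prod_i\|\mathbf g_i\|_2\le\prod_i\|\mathbf g_i\|_1\le1 .$$
As in [1], each row now has one nonzero entry, so $\mathbf G$ is perfect. ∎

Below, $m_0$ denotes a sufficiently large absolute constant.

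**Theorem 2:** A record is $k$-reliable if and only if it satisfies $(\mathrm F_m)$, in each of the following cases:

1. $k=1$;
2. $m\ge2\sqrt p$;
3. $m\ge m_0$ and $p\le m^2-m\ln m-2m$.

*Proof:* By Theorem 1, only sufficiency remains. Let $\rho(\mathbf g)\le1$. We use the standard decomposition of the norm $\|\cdot\|_{(m)}$ [12].

Let $\theta$ be the $m$th largest magnitude in $\mathbf g$, and clip the entries of $\mathbf g$ to $[-\theta,\theta]$. The clipped vector is $m\theta\,\mathbf y$ with $\|\mathbf y\|_\infty\le1/m$. By (3), the remainder has $\ell_1$ norm $\|\mathbf g\|_{(m)}-m\theta\le1-m\theta$. We may thus take $Y=[-1/m,1/m]^p$ in Lemma 2. Condition (4) becomes
$$a_r:=n^r\binom nr\le m^{2r},\qquad n=r+d,\quad 1\le r\le k. \tag{6}$$
Since $a_1=m^2$, case 1 follows.

For the other cases, note that
$$\frac{a_r}{a_{r-1}}=\frac{(r+d)^2}{r}\Big(1+\frac1{r+d-1}\Big)^{r-1}.$$

- For $r=2$, the ratio is $(d+2)^3/(2(d+1))$. This is at most $m^2$ when $d\ge3$.
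- For $3\le r\le d$, the ratio is at most $\sqrt e\,(d+3)^2/3$. This is at most $m^2$ when $d\ge5$.
- For $r>d$, we have $\binom nr\le2^n\le4^r$. Hence (6) holds whenever $n\le m^2/4$.

In case 2, $m^2\ge4(m+k-1)$. Thus $k\ge2$ implies $d\ge4$, and $k\ge3$ implies $d\ge5$. Also $n\le p\le m^2/4$, so (6) holds for all $r$.

In case 3, the range $m^2/4<n\le p$ remains. There $\binom nr=\binom nd\le(em^2/d)^d$, so
$$\frac1r\ln a_r\le\psi(n):=\ln n+\frac{d\ln(em^2/d)}{n-d}.$$
For large $m$, the function $\psi$ is increasing on $n\ge m^2/4$. At $n=m^2-m\ln m-2m$, it equals
$$2\ln m-\frac{\ln m+2}{m}+\frac{\ln m+1}{m}+O\Big(\frac{\ln^2m}{m^2}\Big)<2\ln m .$$
This proves (6). ∎

### D. The Limit of the Equivalence

Both leading terms in case 3 are optimal. We use Craigen's theorem [13] in the following form. There is an absolute constant $c$ such that a Hadamard matrix of order $2^ta$ exists for all positive integers $a,t$ with $t\ge\frac23\log_2a+c$.

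**Theorem 3:** If $m\ge m_0$ and $p\ge m^2-m\ln m+2m$, some record satisfies $(\mathrm F_m)$ and is not $k$-reliable.

*Proof:* Let $S$ consist of the face centers, so that $\rho=\|\cdot\|_{(m)}$. Choose $2^t\in(m/2,m]$ and a multiple of $2^t$ of the form
$$n=m^2-m\ln m+\theta m,\qquad 1\le\theta\le2 .$$
For large $m$ we have $n/2^t\le2m$, so a Hadamard matrix of order $n$ exists. Let $\mathbf V$ consist of its first $r=n-d$ rows.

Complementary minors of an orthogonal matrix have equal magnitudes. Applying Hadamard's inequality to the last $d$ rows, we find that every squared $r\times r$ minor of $\mathbf V$ is at most $n^r(d/n)^d$.

Put
$$\mathbf R_0=\mathbf V^T\mathbf V\oplus\mathbf I_{p-n},\qquad \mathbf G=m^{-1}\mathbf V\oplus\mathbf I_{p-n}.$$
The matrix $\mathbf G$ has $k$ rows, each with $\rho=1$. The left side of (2) is $(n/m)^{2r}$, and its right side is at most $n^r(d/n)^d$. The logarithm of the quotient of these two numbers, divided by $r$, is
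$$\ln\frac n{m^2}+\frac dr\ln\frac nd=\frac\theta m+O\Big(\frac{\ln^2m}{m^2}\Big)>0 .$$
Hence (2) holds. ∎

### E. The Scattering Radius

In nonnegative matrix factorization, scattering is often graded by a radius [10], [11]. In our setting, the required radius can be found for every $k<p$.

**Corollary 1:** Let $\kappa\ge1$. All records with $\operatorname{conv}(S)\supseteq Q\cap\kappa B_2$ are $k$-reliable if and only if $\kappa\ge\sqrt m$.

*Proof:* Suppose $\kappa\ge\sqrt m$. Then $D\supseteq Q\cap\sqrt m\,B_2$. By polarity, we may take $Y=m^{-1/2}B_2$ in Lemma 2. Condition (4) holds because
$$\binom{r+d}r=\prod_{i=1}^r\frac{d+i}i\le m^r .$$

Conversely, let $\kappa<\kappa'<\sqrt m$. Intersect $Q$ with a polytope lying between $\kappa B_2$ and $\kappa'B_2$, and let $S$ consist of the vertices of the intersection. Then $D\subset\kappa'B_2$ contains no face center, and Theorem 1 applies. ∎

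*Remarks:*

- If $\kappa>1$, the polar of $Q\cap\kappa B_2$ meets the unit sphere only at the points $\pm\mathbf e_j$. Such records are sufficiently scattered. Sufficient scattering therefore fails to guarantee extraction as soon as one output is removed.
- The covariance is responsible for this failure. If $\mathbf R$ is a multiple of $\mathbf I$, Hadamard's inequality shows that sufficient scattering is enough for every $k$.

## IV. LOWER BOUNDS FOR OTHER CRITERIA

One might hope that a different function of the ellipsoid and the box needs much less data. The next theorem covers all such functions, with no continuity assumption. If the source box is not centered at the origin, the equalities in this section hold up to a translation of the outputs.

### A. Criteria Built from the Ellipsoid and the Box

**Theorem 4:** Suppose that two opposite faces $Q_{\boldsymbol\sigma}$ and $Q_{-\boldsymbol\sigma}$ of codimension $m$ contain no sample. This is always the case if $L<2^{p-k}$. Then $S$ has a sufficiently scattered extension on which every perfect extractor has the same output mean, covariance and bounding hyper-rectangle as some imperfect extractor.

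*Proof:* A fixed support gives $2^{m-1}=2^{p-k}$ disjoint pairs of opposite faces. This proves the assertion about $L$.

After sign changes, assume $\boldsymbol\sigma=\mathbf 1_T$. Choose $a\in(\sqrt m,m)$ such that $S$ lies in
$$C=\{\mathbf x\in Q:|\mathbf 1_T^T\mathbf x|\le a\}.$$
Append $-S$ and the vertices of $C$. The hull is now $C$, which contains $Q\cap(a/\sqrt m)B_2$, so the record is sufficiently scattered.

By Lemma 1, we can keep the mean zero and make the covariance proportional to
$$\mathbf R_0=(\mathbf{11}^T+\tau\mathbf I_m)\oplus M\mathbf I_{k-1},\qquad\tau=\frac{m^2-a^2}{a^2-m}>0 .$$
Here the first block is indexed by $T$, and $M$ is so large that
$$\frac m{m+\tau}+\sqrt{\frac{1+\tau}M}<1. \tag{7}$$

All output means are zero and all output boxes are centered. Consider the perfect extractor with rows $\mathbf e_i^T$, $i\in I$. It suffices to replace one row $\mathbf e_t^T$ by a row with at least two nonzero entries, while preserving its half range and all inner products induced by $\mathbf R_0$. Scalings and permutations can then be applied to both extractors. Since $|I|+|T|>p$, we can pick $t\in I\cap T$.

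*Case $I\cap T=\{t\}$.* Take $\mathbf g=\mathbf 1_T/a$. Then $\rho(\mathbf g)=1$ and
$$\mathbf g^T\mathbf R_0\mathbf g=\frac{m^2+\tau m}{a^2}=1+\tau=\mathbf e_t^T\mathbf R_0\mathbf e_t .$$
Both $\mathbf g$ and $\mathbf e_t$ are $\mathbf R_0$-orthogonal to the other rows.

*Case $|I\cap T|\ge2$.* There is now an index $j\notin I\cup T$. Put
$$U=(I\cap T)\setminus\{t\},\qquad\mathbf b=\frac{\mathbf 1_U}{|U|+\tau},\qquad\mathbf v=\mathbf e_t-\mathbf b .$$
The vectors $\mathbf v$ and $\mathbf e_j$ are $\mathbf R_0$-orthogonal to each other and to every $\mathbf e_i$ with $i\in I\setminus\{t\}$. In particular, $\delta=\mathbf v^T\mathbf R_0\mathbf v$ lies in $(0,1+\tau]$. Every vector
$$\mathbf g(\phi)=\mathbf b+\mathbf v\cos\phi+\sqrt{\delta/M}\;\mathbf e_j\sin\phi$$
therefore has the required inner products.

By (7), $\rho(\mathbf g(\pi/2))\le\|\mathbf g(\pi/2)\|_1<1$. On the other hand, $\mathbf g(\pi)=2\mathbf b-\mathbf e_t$. Testing it against $\mathbf e_u-\mathbf e_t\in C$, with $u\in U$, gives $\rho(\mathbf g(\pi))>1$. Hence $\rho(\mathbf g(\phi))=1$ for some $\phi\in(\pi/2,\pi)$. This vector has nonzero entries at both $t$ and $j$. ∎

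On this extension, any criterion based on the two objects that is maximized by a perfect extractor is also maximized by an imperfect one. Now consider an assumption that is preserved under extensions, as (A1), $(\mathrm F_m)$ and sufficient scattering are. If it justifies such a criterion, it must force $L\ge2^{p-k}$.

### B. Arbitrary Contrasts for One Output

For $k=1$, we can match the whole empirical distribution. This covers cumulants, order statistics and every other contrast that ignores the time order of the samples.

**Theorem 5:** Let $p\ge2$, and suppose that $S$ omits two opposite vertices $\pm\boldsymbol\sigma$ of $Q$. Then there are $c>1$ and an extension of $S$ on which the mixture $(c/p)\boldsymbol\sigma^T\mathbf s$ has exactly the same empirical distribution as each source.

*Proof:* The distributions constructed below are symmetric, so we may change signs and assume $\boldsymbol\sigma=\mathbf 1$. Write $\bar x$ for the average of the entries of $\mathbf x$. Choose an integer $n$ so large that $c=(p/(p-1))^{1/n}$ satisfies $c|\bar s|\le1$ for all samples.

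Call $\mathbf x\in Q$ *admissible* if $c|\bar x|\le1$. Let $[b]$ denote a unit point mass at $b\in[0,1]$, and define
$$\Phi(\mathbf x)=\sum_{j=1}^p\big[\,|x_j|\,\big]-p\,\big[\,c|\bar x|\,\big].$$
The *orbit* of $\mathbf x$ is the list of the $p$ cyclic shifts of $\mathbf x$ and their negatives. On this orbit, each source takes the values $\pm x_1,\dots,\pm x_p$. The mixture takes the values $\pm c\bar x$, each $p$ times.

It is therefore enough to find finitely many admissible points whose $\Phi$-values sum to $-\sum_{\mathbf s\in S}\Phi(\mathbf s)$. The orbits of these points and of the samples then form the extension.

Fix $b\in[0,1]$. The following points are admissible:
$$\Phi(bc^{-i}\mathbf 1)=p[bc^{-i}]-p[bc^{1-i}],\qquad1\le i\le n-1,$$
$$\Phi(b,\dots,b,0)=(p-1)[b]+[0]-p[bc^{1-n}].$$
These values sum to $[0]-[b]$. Adding $\Phi(b,-b,0,\dots,0)=2[b]-2[0]$ gives $[b]-[0]$. Thus every integer combination of point masses with total mass zero is a sum of $\Phi$-values of admissible points. This includes $-\sum_{\mathbf s\in S}\Phi(\mathbf s)$. ∎

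## V. THE REQUIRED RECORD LENGTH

We now let $S$ consist of $N$ independent uniform vertices of $Q$, as for binary communication signals. A list that does not span is counted as unreliable. For $\beta\in[0,1]$, define
$$\Lambda(c)=c-(1-\beta)-(1-\beta)\ln\frac c{1-\beta},\qquad c\ge1-\beta,$$
with $\Lambda(c)=c$ when $\beta=1$. This function increases from $0$ to $\infty$. Let $\gamma(\beta)$ be the unique solution of
$$\Lambda(\gamma)=h(\beta)+\beta\ln2, \tag{8}$$
where $h$ is the binary entropy in nats. For example, $\gamma(0)=1$, $\gamma(1/2)\approx2.30$ and $\gamma(1)=\ln2$.

**Theorem 6:** Let $p\to\infty$ and $m/p\to\beta$, and fix $\epsilon>0$. The probability of $(\mathrm F_m)$ tends to one if $N\ge(\gamma(\beta)+\epsilon)p2^m$, and to zero if $N\le(\gamma(\beta)-\epsilon)p2^m$. The second statement also holds for $k$-reliability, for every $k<p$. In the cases of Theorem 2, so does the first.

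The proof counts separable labelings, following Cover [14]. We use two standard bounds for hyperplane arrangements [15, Lemma 2.2]. For nonzero $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^k$, the number of patterns $(\operatorname{sign}\mathbf u^T\mathbf x_i)_i\in\{\pm1\}^M$, as $\mathbf u$ varies, is

- at most $\sum_{j\le k}\binom Mj$;
- at least the number of distinct subspaces spanned by subsets of the $\mathbf x_i$.

Combining the lower bound with estimates for spans of random sign vectors [16] is Zuev's method, described in [15].

*Proof:* Condition $(\mathrm F_m)$ is preserved when vertices are added. By concentration of the Poisson law, we may therefore replace $N$ by a Poisson variable of mean $\mu2^m$, where $\mu=cp$ and $c\ne\gamma(\beta)$ is fixed. The number of face centers is
$$\binom pm2^m=\exp\big(p(\Lambda(\gamma(\beta))+o(1))\big). \tag{9}$$

Let $E_{\boldsymbol\sigma}$ be the event that $\boldsymbol\sigma\notin D$. The faces $Q_{\pm\boldsymbol\sigma}$ contain $M=Z+Z'$ samples, where $Z$ and $Z'$ are independent Poisson variables of mean $\mu$. Give each sample the label of its face. Form $\mathbf x_i\in\{\pm1\}^k$ from its free coordinates by appending a $1$.

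Given $M$, the labels are uniform and independent of the $\mathbf x_i$. By Section III-A and strict separation of disjoint polytopes, $E_{\boldsymbol\sigma}$ occurs exactly when the labels form one of the patterns above.

*Above the threshold.* Let $c>\gamma(\beta)$. The upper pattern bound and the Poisson tail bound give
$$\Pr(E_{\boldsymbol\sigma})\le\mathbb E\Big[2^{-M}\sum_{j\le k}\binom Mj\Big]=\Pr(Z\le k)\le e^{-p(\Lambda(c)+o(1))}.$$
By (9) and a union bound, $(\mathrm F_m)$ holds with probability tending to one.

*One pair of faces.* Let $\beta<1$ and put $j_0=k-1-\lceil4\log_2p\rceil$. Call a set of sample indices *closed* if the span of its vectors contains no $\mathbf x_i$ with an index outside the set. Distinct closed sets have distinct spans.

A subspace of dimension $j$ contains at most $2^j$ sign vectors, because some $j$ coordinates determine the rest. If $M\le p^2$, a fixed set of size at most $j_0$ thus fails to be closed with probability at most $M2^{j_0-k+1}\le p^{-2}$. The lower pattern bound gives
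$$\Pr(E_{\boldsymbol\sigma})\ge(1-p^{-2})\Pr(Z\le j_0,\ Z+Z'\le p^2)\ge(1-o(1))\Pr(Z\le j_0). \tag{10}$$
If $\beta=0$ and $c<1$, this tends to one, and the proof is complete in that case.

For $\beta>0$, monotonicity allows us to assume $1-\beta<c<\gamma(\beta)$. Then
$$\Pr(E_{\boldsymbol\sigma})\ge e^{-p(\Lambda(c)+o(1))}. \tag{11}$$
For $\beta<1$, this follows from (10) and Stirling's formula for $\Pr(Z=j_0)$. For $\beta=1$, it follows because $Q_{\boldsymbol\sigma}$ contains no sample with probability $e^{-cp}$.

*Many pairs of faces.* Put $b=\lceil\sqrt p\rceil$. Greedily choose a family $\mathcal F$ of face centers such that $\boldsymbol\sigma$ differs from both $\boldsymbol\sigma'$ and $-\boldsymbol\sigma'$ in at least $2b$ positions, for all distinct $\boldsymbol\sigma,\boldsymbol\sigma'\in\mathcal F$. Each choice excludes only $e^{o(p)}$ centers. Let $X$ count the events $E_{\boldsymbol\sigma}$, $\boldsymbol\sigma\in\mathcal F$, that occur. By (9) and (11), $\mathbb EX\to\infty$.

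Fix distinct $\boldsymbol\sigma,\boldsymbol\sigma'\in\mathcal F$. A face from one pair and a face from the other are either disjoint or together fix at least $m+b$ coordinates. The overlap $O$ of the two pairs thus has an expected sample count of at most $\nu=4\mu2^{-b}=o(1)$.

Let $\tilde E_{\boldsymbol\sigma}$ and $\tilde E_{\boldsymbol\sigma'}$ be the corresponding events after the samples in $O$ are deleted. They are independent and contain the original events. Moreover, $\Pr(E_{\boldsymbol\sigma})\ge e^{-\nu}\Pr(\tilde E_{\boldsymbol\sigma})$, because $O$ independently contains no sample with probability at least $e^{-\nu}$. Therefore
$$\Pr(E_{\boldsymbol\sigma}\cap E_{\boldsymbol\sigma'})\le e^{2\nu}\Pr(E_{\boldsymbol\sigma})\Pr(E_{\boldsymbol\sigma'}).$$
It follows that $\mathbb EX^2\le\mathbb EX+e^{2\nu}(\mathbb EX)^2$. Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1$. ∎

*Remarks:*

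- The positive statement survives the addition of arbitrary samples inside $Q$, however dependent they are.
- For $m\ge2\sqrt p$, the volume ratio is reliable with $O(p2^{p-k})$ samples. This is within a factor $O(p)$ of the lower bound of Theorem 4 for all criteria built from the same two objects.

## VI. AN EXAMPLE WITH MODERATE CORRELATION

Exponentially long failure also occurs for independent samples from a fixed law. Let $k=1$. Each sample is a uniform vertex of $Q$ with probability $1/4$, and equals each of $\pm\frac12\mathbf 1$ with probability $3/8$. The convex support is $Q$, so the product support assumption of [5] holds. Each source has variance $7/16$, and any two have correlation $3/7$.

Let $p^2\le L\le e^{p/9}$ and $\mathbf w=(2/p)\mathbf 1$. By Hoeffding's inequality, a uniform vertex satisfies $|\mathbf w^T\mathbf s|>1$ with probability at most $2e^{-p/8}$. The other samples give $\mathbf w^T\mathbf s=\pm1$. The sample variances also concentrate, uniformly over the sources. With probability tending to one as $p\to\infty$,
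$$J(\mathbf w^T)^2\ge\tfrac34-o(1),\qquad\max_jJ(\mathbf e_j^T)^2=\tfrac7{16}+o(1).$$
The criterion thus prefers the plain average of all sources to every individual source.

## VII. CONCLUSION

For noiseless real mixtures and arbitrary source covariance, we determined how far the vertex assumption of [1] can be weakened when $k=1$ or $p-k+1\ge2\sqrt p$. It can be replaced by the face condition, and by no weaker condition on the convex hull. For every $k<p$, the necessary record length grows exponentially with the number of sources left unextracted. Under assumptions preserved by extensions, this cost is shared by all criteria based on the principal hyper-ellipsoid and the bounding hyper-rectangle.

All our results concern global maxima. We have not obtained an exact condition in the range of Theorem 3, where $p-k$ is below about $\sqrt p$, or an analogue of Theorem 5 for several outputs.
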